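\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rmk}{Remark}
\newtheorem{eg}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of the Existence of Finite Uniform Bisimulations\\
for Stable Linear Systems with Disconnected Forced Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Schur stable discrete-time linear systems with a finite input alphabet. Fan and Tarraf proved that such a system, with zero among its inputs, has a finite uniform bisimulation on an invariant set if the closure of its set of forced responses is not connected. We prove this in a few lines by comparing two neighborhoods of that set. The proof does not need the zero input. It produces two open classes, both containing forced responses, such that the next class depends only on the input. The same neighborhoods determine how many classes are possible when the classes are open, cover the closure, and each contain a forced response. We finish with an algorithm for alphabets containing zero, and two examples.
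\end{abstract}

\section{Introduction}

A finite bisimulation replaces a system with infinitely many states by an equivalent finite state machine, and so it is natural to ask which systems have one. In \cite{LPS}, the authors obtain finite bisimulations for O-minimal hybrid systems. In \cite{GDLB}, the authors construct them for stable switched linear systems from the sublevel sets of a Lyapunov function. In \cite{FT}, Fan and Tarraf consider linear systems driven by finitely many input values. Their main theorem \cite[Theorem 1]{FT} states that if such a system is Schur stable, zero is an input, and the closure of the set of forced responses is not connected, then a finite uniform bisimulation exists on some invariant set.

This paper gives a simpler proof of that theorem. In a suitable norm, every input maps the $r$-neighborhood of the forced responses into their $cr$-neighborhood, where $c<1$. Large neighborhoods are connected and small ones are not, so for some $r$ the first of these two sets is connected and the second falls into two parts. Each input must then send the whole first set into a single part, and the two parts are the desired classes. For Schur stable systems with finite input alphabets:

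\begin{enumerate}
\item We prove the theorem of Fan and Tarraf in this way, with open classes and without assuming a zero input.
\item We determine the attainable number of classes among the bisimulations that we call proper (Definition \ref{def:proper}), and deduce \cite[Theorem 3]{FT}.
\item We give an algorithm that computes two classes when zero is an input and the closure of the set of forced responses is not connected.
\end{enumerate}

\emph{Paper Organization}: Section \ref{sec:def} contains the definitions, and Section \ref{sec:setup} the problems and the comparison with earlier arguments. The results are stated in Section \ref{sec:results}, the algorithm is given in Section \ref{sec:algo}, and the proofs are in Section \ref{sec:proofs}. Examples and conclusions follow in Sections \ref{sec:eg} and \ref{sec:end}. The proof of the main theorem is contained entirely in Section \ref{sec:main}.

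\emph{Notation}: We write $\rho(A)$ for the spectral radius of $A$, $\|\cdot\|_1$ for the $1$-norm and the matrix norm it induces, and $cl(\cdot)$ for closure. Sums of sets are taken elementwise. Once a norm $\|\cdot\|$ on $\R^n$ has been chosen, distances refer to it, and $D_r=\{x:\|x\|<r\}$.

\section{Finite Uniform Bisimulations}
\label{sec:def}

Let $\cU$ be a set of inputs, and let input $u$ act on the state by a map $f_u:\R^n\to\R^n$. A set $\cS\subset\R^n$ is \emph{invariant} if $f_u(\cS)\subset\cS$ for every $u\in\cU$.

\begin{defn}[\cite{FT}]
A \emph{finite uniform bisimulation} on an invariant set $\cS$ is an equivalence relation $\sim$ on $\cS$ with finitely many classes, and at least two, such that
\[
x\sim x' \quad\Longrightarrow\quad f_u(x)\sim f_u(x') \quad\text{for every } u\in\cU .
\]
\end{defn}

The classes are then the states of a deterministic finite state machine with input alphabet $\cU$.

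\section{Problem Setup and Formulation}
\label{sec:setup}

\subsection{Systems of Interest \& Problem Statement}

From now on the system is
\begin{equation}
\label{eq:sys}
x_{t+1}=f_{u_t}(x_t),\qquad f_u(x)=Ax+Bu,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and $\cU\subset\R^m$ is finite and nonempty. The set of forced responses and its closure are
\begin{equation}
\label{eq:forced}
\cA=\Big\{\sum_{j=0}^{t}A^jBu_j \;:\; t\ge0,\ u_0,\dots,u_t\in\cU\Big\},\qquad \cK=cl(\cA).
\end{equation}
The set $\cA$ is invariant by its definition, and $\cK$ is invariant by continuity.

When $\rho(A)<1$, the bare existence of a bisimulation on some invariant set can be settled in an uninformative way. In a norm for which $A$ is a contraction, all inputs map a large ball into one smaller ball. The smaller ball and the remaining shell form two classes, but no forced response ever visits the shell. The bisimulation constructed in \cite{FT} does distinguish between forced responses. To keep this content, we ask for the following.

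\begin{defn}
\label{def:proper}
A finite uniform bisimulation on an invariant set $\cS$ of system \eqref{eq:sys} is \emph{proper} if $\cK\subset\cS$ and every class is open in $\R^n$ and contains a point of $\cA$.
\end{defn}

A proper bisimulation is regular in the sense of \cite{FT}. Its restrictions to $\cA$ and to $\cK$ are finite uniform bisimulations with the same number of classes.

\begin{problem}
\label{pr:one}
When does system \eqref{eq:sys} with $\rho(A)<1$ have a proper bisimulation?
\end{problem}

\begin{problem}
\label{pr:many}
How many classes can such a bisimulation have?
\end{problem}

\subsection{Comparison with Existing Work}
\label{sec:compare}

The difficulty is that an arbitrary splitting of $\cK$ need not be respected by the dynamics (Example \ref{eg:cantor}). We know of three earlier ways to find a splitting that is.

\begin{itemize}
\item The proof in \cite{FT} uses three lemmas. It covers $\cK$ by its images under input words of length $k$, shows by a subsequence argument that for some $k$ each image lies on one side of a given splitting, and then pulls the splitting back to reduce $k$ to one.

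\item When $0\in\cU$, the set $\cK$ is the attractor of the iterated function system $\{f_u\}$ in the sense of Hutchinson \cite{Hut}. Hata's criterion \cite{Hata}, \cite[Section 1.6]{Kig} says that $\cK$ is connected if and only if the graph joining $u$ and $v$ whenever $f_u(\cK)\cap f_v(\cK)\ne\varnothing$ is connected. The theorem of Fan and Tarraf follows from this criterion, but the criterion contains the whole difficulty.

\item The shortest earlier argument known to us, and the closest to ours, appears for instance in the proof of \cite[Theorem 6.2]{Vince}. One applies the operator $\cX\mapsto\bigcup_u f_u(\cX)$ repeatedly to a compact convex invariant set. The iterates decrease to the attractor, and a decreasing intersection of compact connected sets is connected. If the attractor is not connected, there is therefore a first disconnected iterate.
\end{itemize}

We share with the third argument the idea of stopping where connectedness is first lost. The simplification is to apply it to the metric neighborhoods of $\cA$. No images under input words or iterated sets are then formed, no limit set has to be identified with $\cK$, and the theorem on decreasing intersections is not needed. Even the identity $\cK=\bigcup_u f_u(\cK)$, on which all three routes rest, is not used. The proof needs only that $\cA$ is bounded and invariant, with disconnected closure.

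The ingredients themselves are not new. Contracting norms and the inclusion \eqref{eq:key} below are standard. Connectedness of neighborhoods of an attractor is used in \cite[Section 5]{CKW} for pairs of planar similarities, and components at a given scale are counted in \cite{RMB,RRY}. None of the results mentioned in this section is used in our proofs.

\section{Statement of Main Results}
\label{sec:results}

\subsection{Existence}

\begin{thm}
\label{thm:main}
Given system \eqref{eq:sys} with $\rho(A)<1$, suppose that $\cK$ is not connected. Then there are disjoint bounded open sets $\cX_1,\cX_2$, which together cover $\cK$ and each contain a point of $\cA$, and a map $\sigma:\cU\to\{1,2\}$, such that
\begin{equation}
\label{eq:reset}
f_u(\cX_1\cup\cX_2)\subset\cX_{\sigma(u)}\quad\text{for every } u\in\cU .
\end{equation}
In particular, $\cX_1\cup\cX_2$ is invariant, and $\cX_1,\cX_2$ are the classes of a proper finite uniform bisimulation on it.
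\end{thm}

\begin{rmk}
Theorem \ref{thm:main} contains \cite[Theorem 1]{FT}. It also contains what the original proof establishes beyond that statement, namely a two-class bisimulation on $\cA$ itself in which the next class depends only on the input, and the splitting asserted in \cite[Lemma 3]{FT}.
\end{rmk}

\subsection{The Number of Equivalence Classes}

The next result answers Problem \ref{pr:many}. Its case $z=2$ shows that the condition of Theorem \ref{thm:main} is also necessary in Problem \ref{pr:one}.

\begin{thm}
\label{thm:many}
Given system \eqref{eq:sys} with $\rho(A)<1$ and an integer $z\ge2$, a proper finite uniform bisimulation with at least $z$ classes exists if and only if $\cK$ is a union of $z$ disjoint nonempty compact sets.
\end{thm}

As a consequence we recover \cite[Theorem 3 and Remark 1]{FT}.

\begin{cor}
\label{cor:many}
Given system \eqref{eq:sys} with $\rho(A)<1$, $0\in\cU$ and $|\cU|>1$, suppose that $A$ is invertible and that the sets $Bu+cl(A\cA)$, $u\in\cU$, are pairwise disjoint. Then for every positive integer $z$ and every $\epsilon>0$ there is a proper finite uniform bisimulation with more than $z$ classes, each of diameter less than $\epsilon$.
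\end{cor}

\section{Constructive Algorithm}
\label{sec:algo}

For computation, we replace $\cA$ by the finitely many responses of a fixed length. This leads back to the iterates described in Section \ref{sec:compare}, and to a test of the kind used in \cite{Bandt} and \cite[Section 5]{CKW} to certify that an attractor is disconnected. Unlike \cite[Algorithm 1]{FT}, the procedure does not search through the partitions of $\cU$.

\begin{algorithm}[H]
\caption{Computing two classes}
\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $A$, $B$, $\cU$
\State Choose an integer $p\ge1$ and $c\in(0,1)$ with $\|A^p\|_1\le c^p$, and set $\|x\|=\sum_{j=0}^{p-1}c^{-j}\|A^jx\|_1$.
\State Set $h=\max_{u\in\cU}\|Bu\|$ and choose $R>h/(1-c)$.
\State $k\gets0$, \ $\cC\gets\{0\}$.
\While{the graph on $\cC$ that joins points at distance less than $2c^kR$ is connected}
\State $\cC\gets A\cC+B\cU$, \ $k\gets k+1$.
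\EndWhile
\State Let $\cC'$ be the vertex set of one component of this graph.
\State \textbf{Return} $\cX_1=\cC'+D_{c^kR}$ and $\cX_2=(\cC\setminus\cC')+D_{c^kR}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:algo}
Given system \eqref{eq:sys} with $\rho(A)<1$ and $0\in\cU$, suppose that $\cK$ is not connected. Then Algorithm \ref{algo} terminates, and the sets it returns have all the properties listed in Theorem \ref{thm:main}.
\end{thm}

\section{Derivation of Main Results}
\label{sec:proofs}

\subsection{Derivation of Theorem \ref{thm:main}}
\label{sec:main}

We first fix the norm. Since $A^k\to0$, there are $p\ge1$ and $c\in(0,1)$ with $\|A^p\|_1\le c^p$. The norm $\|x\|=\sum_{j=0}^{p-1}c^{-j}\|A^jx\|_1$ then satisfies $\|Ax\|\le c\|x\|$. Put $h=\max_u\|Bu\|$ and fix $R>h/(1-c)$. By \eqref{eq:forced}, every $a\in\cA$ has $\|a\|\le h/(1-c)<R$, so $\cK$ is compact.

For $r>0$, let
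\[
\cN_r=\cA+D_r=\cK+D_r
\]
be the set of points at distance less than $r$ from $\cA$. It is bounded and open, and it contains $\cK$. Since $f_u(a+d)=f_u(a)+Ad$ and $\cA$ is invariant,
\begin{equation}
\label{eq:key}
f_u(\cN_r)\subset\cN_{cr}\subset\cN_r\quad\text{for every } u\in\cU .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $\cN_R$ is connected, because each of its balls $a+D_R$, $a\in\cA$, contains the origin. By hypothesis, $\cK$ is a union of two disjoint nonempty compact sets $\cK_1,\cK_2$, which are at some distance $\delta>0$. For $r\le\delta/2$, the set $\cN_r$ is the disjoint union of the open sets $\cK_1+D_r$ and $\cK_2+D_r$, and so is not connected. Hence, for some $r$ in the sequence $R,cR,c^2R,\dots$,
\[
\cN_r\ \text{is connected}\quad\text{and}\quad\cN_{cr}\ \text{is not.}
\]
Split $\cN_{cr}$ into disjoint nonempty open sets $\cX_1,\cX_2$. Each ball $a+D_{cr}$, $a\in\cA$, lies in just one of them, so both contain points of $\cA$. By \eqref{eq:key} and the continuity of $f_u$, the image $f_u(\cN_r)$ is a connected subset of $\cX_1\cup\cX_2$. It therefore lies in one part, which we call $\cX_{\sigma(u)}$. Since $\cX_1\cup\cX_2\subset\cN_r$, this gives \eqref{eq:reset}.
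\end{proof}

\subsection{Derivation of Theorem \ref{thm:many} \& Corollary \ref{cor:many}}

We keep the notation of Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm:many}]
Let $\cK$ be the disjoint union of nonempty compact sets $\cK_1,\dots,\cK_z$, and choose $r>0$ so that any two of them are at distance at least $2r$. Take as classes the connected components of $\cN_r$. Each lies in one of the disjoint open sets $\cK_i+D_r$, so there are at least $z$ of them. Each is a union of balls $a+D_r$ with $a\in\cA$, so it is open and meets $\cA$. They are finite in number, because they are disjoint open sets that cover the compact set $\cK$ and all meet it. Finally, by \eqref{eq:key}, the continuous map $f_u$ sends $\cN_r$ into itself, and hence sends each component into a component.

Conversely, take a proper bisimulation with at least $z$ classes. The intersection of $\cK$ with any class is nonempty. It is also compact, being the complement in $\cK$ of the union of the other, open, classes. Merging some of these intersections if necessary leaves exactly $z$ sets.
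\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:many}]
As $0\in\cA$, we have $\cA=\bigcup_u f_u(\cA)$. Taking closures gives $\cK=\bigcup_u f_u(\cK)$, where the sets $f_u(\cK)=Bu+cl(A\cA)$ are disjoint by hypothesis. Each $f_u$ is injective, so by induction $\cK$ is the disjoint union of the $|\cU|^k$ nonempty compact sets $f_{u_1}\circ\dots\circ f_{u_k}(\cK)$, each of diameter at most $2c^kR$. Applying the preceding construction to these sets yields at least $|\cU|^k$ classes of diameter at most $2c^kR+2r$. Take $k$ large and then $r$ small.
\end{proof}

\subsection{Derivation of Theorem \ref{thm:algo}}

\begin{proof}
After $k$ passes through the loop, $\cC$ is the set $\cC_k$ of all sums $\sum_{j<k}A^jBu_j$, and $\cC_k\subset\cA$. Put $r_k=c^kR$ and $\cM_k=\cC_k+D_{r_k}$. Two open balls of radius $r_k$ meet exactly when their centers are less than $2r_k$ apart, so the loop tests whether $\cM_k$ is connected.

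Pad a forced response with zero inputs if necessary, and delete its terms with $j\ge k$. This moves it to $\cC_k$, by a distance of at most $c^kh/(1-c)<r_k$. Therefore $\cK\subset\cM_k\subset\cN_{r_k}$. With $\cK_1,\cK_2,\delta$ as in Section \ref{sec:main}, the sets $\cK_i+D_{r_k}$ disconnect $\cM_k$ as soon as $r_k\le\delta/2$. Thus the loop ends, and it does so at some $k\ge1$ because $\cM_0$ is a ball.

For this $k$, the set $\cM_{k-1}$ is connected, and $\cM_k$ is the disjoint union of the bounded open sets $\cX_1,\cX_2$, each of which contains points of $\cC_k\subset\cA$. Moreover,
\[
f_u(\cM_{k-1})\subset\cM_k\subset\cM_{k-1}.
\]
The first inclusion holds because $f_u(\cC_{k-1})\subset\cC_k$ and $r_k=cr_{k-1}$. The second holds because every point of $\cC_k$ is within $c^{k-1}h$ of $\cC_{k-1}$, and $c^{k-1}h+r_k<r_{k-1}$. The connected set $f_u(\cM_{k-1})$ lies in one of $\cX_1,\cX_2$, and \eqref{eq:reset} follows.
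\end{proof}

\section{Illustrative Examples}
\label{sec:eg}

Both examples are scalar, and the norm is the absolute value. The first shows why the splitting has to be chosen, and the second that the number of classes may be bounded.

\begin{eg}
\label{eg:cantor}
Let $f_u(x)=x/3+u$ and $\cU=\{0,\frac23\}$, so that $\cK$ is the middle-thirds Cantor set. Cutting $\cK$ at $\frac16$ disconnects it but does not give a bisimulation: the points $\frac29$ and $\frac23$ lie on the same side, while their images $\frac2{27}$ and $\frac29$ under $f_0$ do not. Our proof, with $c=\frac13$ and $R=\frac32$, stops at
\[
\cN_{1/2}=(-\tfrac12,\tfrac32),\qquad \cN_{1/6}=(-\tfrac16,\tfrac12)\cup(\tfrac12,\tfrac76).
\]
The inputs $0$ and $\frac23$ map $\cN_{1/2}$ onto the left and right intervals of $\cN_{1/6}$, respectively.
\end{eg}

\begin{eg}
Let $f_u(x)=x/4+u$ and $\cU=\{0,\frac14,2,\frac94\}$. Write the inputs as $u_j=2\alpha_j+\beta_j/4$ with $\alpha_j,\beta_j\in\{0,1\}$. A forced response is then $2\alpha_0$ plus an arbitrary terminating base-four fraction, whose $j$th digit is $2\alpha_j+\beta_{j-1}$. Hence $\cK=[0,1]\cup[2,3]$. With $c=\frac14$ and $R=4$, our proof stops at
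\[
\cN_1=(-1,4),\qquad \cN_{1/4}=(-\tfrac14,\tfrac54)\cup(\tfrac74,\tfrac{13}4).
\]
The inputs $0$ and $\frac14$ select the left interval, and the other two select the right one. By Theorem \ref{thm:many}, no proper bisimulation has three or more classes, even though $A$ is invertible. So the disjointness hypothesis of Corollary \ref{cor:many} cannot be weakened to disconnectedness of $\cK$. (This attractor has exactly two components, so Theorem 6.1 of the preprint \cite{Vince}, which we do not use, needs a further hypothesis.)
\end{eg}

\section{Conclusions}
\label{sec:end}

We have derived the existence theorem of Fan and Tarraf from the inclusion \eqref{eq:key} and the fact that continuous images of connected sets are connected. Linearity served only to provide a contracting norm and a bounded invariant set. The proof of Theorem \ref{thm:main} therefore applies equally to any maps $f_u$ of $\R^n$ with a common Lipschitz constant $c<1$ in some norm, with $\cA$ replaced by any bounded invariant set whose closure is not connected. We have not considered systems with $\rho(A)\ge1$, for which \cite{FT} gives necessary conditions.

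\end{document}
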